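# ONE SPARE LAYER: A DEPTH THRESHOLD FOR LEARNING INSTANCE EVIDENCE FROM BAG LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evidence-context models for multiple instance learning (MIL) predict a bag by averaging instance-local evidence with context-dependent weights. We ask when bag labels determine that evidence, and show that the answer is governed by the depth of the context network. Throughout, labels are binary and attention keys have lower dimension than instances. For context networks with unrestricted computation between layers, we prove an exact dichotomy: the evidence at an instance is either unique or arbitrary, and it is arbitrary precisely when the final pooling step can ignore a neighborhood of that instance. We then show that generic analytic multi-head Transformers have no such neighborhood. This yields a statistical threshold. Suppose that labels come from such a Transformer of depth $L$, and that bags contain $n$ conditionally independent instances with density bounded below. Over any bounded smooth class of depth $L$ containing the target, cross-entropy minimization recovers the evidence to any fixed uniform accuracy from polynomially many bags in $n$. In a bounded smooth class of depth $L+1$, every method can require exponentially many. The polynomial exponent is not explicit and depends on the target, the class, the data distribution and the accuracy.

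## 1 INTRODUCTION

In multiple instance learning, a label is attached to a bag, but the scientific question often concerns its instances: which tissue patches or mutations speak for the diagnosis? EC-MIL (Anonymous, 2027) builds an answer into the predictor. One stream assigns signed evidence to each instance in isolation. A second stream, such as a Transformer, reads the whole bag and weights that evidence. The weighted average is the logit, and its summands are reported as Weighted Evidence (WE).

Such an explanation says something about the data only if other equally accurate models would report similar evidence. EC-MIL bounds contribution error by excess bag-level risk under its Assumption C, which requires the error itself to depend only weakly on an instance's companions. That assumption rules out the main danger, which is that an expressive context stream compensates for incorrect evidence. It leaves open which architectures actually prevent this compensation.

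Uniqueness on all possible bags does not settle the matter. A bag of $n$ copies of one instance reveals its evidence, but bags of near-copies are exponentially rare under a fixed instance density. What matters is whether typical bags carry the same information.

We find that this depends on whether the context stream has a layer to spare. A spare layer can compute the prediction in advance and then choose weights that reproduce it from unrelated evidence. Our main observation is a converse. If two models make the same predictions but disagree on the evidence in some region, their context streams can be combined, at no cost in depth, so that the final pooling step never consults that region. Uniqueness of the explanation is therefore equivalent to a lower bound on depth. Our contributions are as follows, all for keys of lower dimension than the instances:

- We characterize where evidence is identifiable, within a class of context streams that allows unrestricted computation between attention layers (Theorem 1).
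- We prove the required lower bound for generic analytic softmax Transformers of every depth. It holds against competitors with any finite number of heads and any width (Theorem 2).
- For labels generated by such a Transformer, we obtain a separation in the number of bags needed to learn the evidence over bounded smooth classes. It is polynomial in the bag size at the correct depth and can be exponential with one more layer (Theorems 3 and 4). No assumption is made on the error.

## 2 RELATED WORK

### 2.1 Intrinsically Interpretable MIL

Attention pooling (Ilse et al., 2018), Additive MIL (Javed et al., 2022) and conjunctive pooling (Early et al., 2024) expose per-instance terms of a prediction. Jang & Kwon (2024) study which pooling rules are learnable at the instance level. EC-MIL keeps evidence local while allowing contextual weights, and our positive results rely on this separation.

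### 2.2 Identifiability of Attention

Different attention patterns can produce the same output (Jain & Wallace, 2019; Brunner et al., 2020). Jethani et al. (2021) observed that a jointly trained selector can encode the prediction in its selection. Theorem 4 implements their observation with one attention layer.

On the positive side, Henry et al. (2024) and Konda (2026) study parameter identifiability within parametric families of deep attention networks. Maiorca et al. (2026) show that smooth models with close logits have close Jacobian statistics. We compare models whose token maps are nonparametric, and we identify an internal quantity from typical bags. To our knowledge, the equivalence with depth and the resulting sample-complexity threshold are new.

### 2.3 Lower Bounds for Attention

Round elimination originates in communication complexity (Miltersen et al., 1998), and Chen et al. (2024) use communication arguments against multi-layer decoders. Amsel et al. (2024) bound the power of a layer of low-rank heads. We also borrow the classical idea of testing sums of functions of fewer variables with differential operators; see Vitushkin & Henkin (1967) on linear superpositions and Diaconis & Shahshahani (1984) on ridge functions. Here the superposition is chosen adaptively, so a new operator is needed at each layer.

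## 3 EVIDENCE-CONTEXT MODELS

### 3.1 Problem Formulation

Instances lie in the closed unit ball $\mathcal X\subset\mathbb R^D$, where $D\ge2$. We identify a bag $B$ with its empirical measure $\mu_B$ and write $\langle f,\mu\rangle=\int f\,d\mu$. An evidence-context model has logit

$$z(\mu)=\frac{\langle w_\mu E,\mu\rangle}{\langle w_\mu,\mu\rangle},\qquad w_\mu>0. \tag{1}$$

The evidence $E:\mathcal X\to\mathbb R$ does not depend on the bag. The WE of instance $x_i$ for the binary margin is a positive multiple of $E(x_i)$.

### 3.2 Transformer Context

An *EC-Transformer of depth* $L\ge1$ starts from $h_0(x)=\psi_0(x)$. Head $j$ of layer $\ell$ computes a query $q_{\ell j}(x)$, a key $k_{\ell j}(x)$ and a value $v_{\ell j}(x)$ as functions of $h_{\ell-1}(x)$. Then

$$a_{\ell j}(\xi)=\frac{\langle e^{\xi\cdot k_{\ell j}}v_{\ell j},\mu\rangle}{\langle e^{\xi\cdot k_{\ell j}},\mu\rangle},\qquad h_\ell=\psi_\ell\big(h_{\ell-1},(a_{\ell j}(q_{\ell j}))_j\big),\qquad w_\mu=e^{\psi_{\rm out}(h_L)}. \tag{2}$$

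**Every key has dimension less than $D$**, as is usual in multi-head attention. The maps $\psi$, the query, key and value maps, and $E$ are the *token maps*. The model is *smooth* if they are all $C^\infty$.

### 3.3 General Context Streams

Call a function *regular* if it is continuous on $\mathcal X$ and smooth on a dense open subset. A *probe* is a pair of regular functions $k:\mathcal X\to\mathbb R^{D-1}$ and $\phi:\mathcal X\to\mathbb R$. Its *reading* on $\mu$ is the entire functional

$$f\longmapsto\langle\phi\,f(k),\mu\rangle,\qquad f\in C^\infty(\mathbb R^{D-1}).$$

A *stream of depth $L$* works in $L$ rounds. In each round it selects finitely many probes, as an arbitrary function of the earlier readings. The collection of readings is its *transcript*. A *depth-$L$ representation* of $z$ is a formula (1) in which $E$ and $w_\mu$ are regular and $w_\mu$ is determined by the transcript of such a stream.

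EC-Transformers with smooth or ReLU token maps are examples. Each head uses its key, padded with zeros, and takes $\phi$ to be $1$ or a coordinate of its value. The restriction on key dimension is necessary for streams, since $k(x)=x$ would reveal $\mu$ in one round.

Below, $\mathcal U$ denotes any nonempty set of positive continuous probability densities that is relatively open in the supremum norm. It may be an arbitrarily small neighborhood of one bag composition.

## 4 THEORETICAL ANALYSIS

We first characterize when predictions determine evidence. We then verify the criterion for Transformers and pass to finite bags. Complete proofs are in Appendix A.

### 4.1 Evidence Is Either Unique or Arbitrary

An open ball $A\subset\mathcal X$ is *dispensable at depth $L$* for $z:\mathcal U\to\mathbb R$ if, for some stream of depth $L$, the value $z(\mu)$ is determined by the transcript and the restriction of $\mu$ to $\mathcal X\setminus A$. After $L$ rounds, the instances in $A$ need not be read again. This property involves only $z$ and $L$.

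**Theorem 1 (dichotomy).** *Let $z$ have a depth-$L$ representation on $\mathcal U$ with evidence $E$, and let $x_0$ be an interior point of $\mathcal X$. The following are equivalent.*

1. *Some depth-$L$ representation of $z$ has evidence $E'$ with $E'(x_0)\ne E(x_0)$.*
2. *The point $x_0$ lies in a ball that is dispensable at depth $L$.*
3. *There is a ball $A_0\ni x_0$ such that every regular $E'$ that equals $E$ outside $A_0$ and satisfies*

$$\min E'<\min E,\qquad \max E'>\max E \tag{3}$$

*is the evidence of a depth-$L$ representation of $z$.*

In the third statement, $E'(x_0)$ can be any real number.

### 4.2 Generic Transformers Have No Dispensable Region

Call a real-analytic map $\mathbb R^p\to\mathbb R^p$ *nondegenerate* if its Jacobian determinant is not identically zero.

**Assumption I (generic target).** The target $z^*$ has $H\ge2$ heads of dimension $d=D/H$, starts from $h_0(x)=x$, and has layers

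$$g_\ell=\Lambda_\ell(h_{\ell-1}),\qquad (q_{\ell j},k_{\ell j},v_{\ell j})=(Q_{\ell j}g_\ell,K_{\ell j}g_\ell,V_{\ell j}g_\ell),$$

$$y_\ell=h_{\ell-1}+\sum_{j=1}^HO_{\ell j}\,a_{\ell j}(q_{\ell j}),\qquad h_\ell=M_\ell(y_\ell). \tag{4}$$

The normalizations $\Lambda_\ell$ and feed-forward blocks $M_\ell$ are nondegenerate. The function $W=e^{\psi_{\rm out}\circ M_L}$ is real-analytic and is not a polynomial. The map $\psi_{\rm out}$ is smooth, and the evidence $E^*$ is smooth and constant on no open set. Let $o_{\ell j}$ be the first column of $O_{\ell j}$ and $K^1_{\ell j}$ the first row of $K_{\ell j}$. We require:

- **(G1)** The stacked matrix $(Q_{\ell1};\dots;Q_{\ell H})$ is invertible, and each $(K_{\ell j};V_{\ell j})$ has rank $2d$.
- **(G2)** $\partial_{o_{\ell j}}\big(K^1_{\ell+1,i}\,\Lambda_{\ell+1}\circ M_\ell\big)\not\equiv0$ for all $\ell<L$ and all $i,j$.
- **(G3)** $\partial_{o_{L1}}^{\beta_1}\cdots\partial_{o_{LH}}^{\beta_H}W\not\equiv0$ for every multi-index $\beta$.

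Conditions (G1)–(G3) hold for almost every choice of the matrices $Q,K,V,O$ (Appendix A.1). The remaining conditions allow regularized RMS normalization, generic residual GELU blocks, and a nonconstant tanh scoring head.

**Theorem 2 (identifiability at equal depth).** *Under Assumption I:*

**(a)** *On any $\mathcal U$, no ball is dispensable for $z^*$ at depth $L$. Hence every depth-$L$ representation of $z^*$ on $\mathcal U$ has evidence $E^*$.*

**(b)** *Let $z$ be a smooth EC-Transformer of depth $L$, and let $\mu_0$ be a positive continuous density. Suppose that, for every continuous $\nu$ of integral zero, the function $s\mapsto(z-z^*)(\mu_0+s\nu)$ has zero Taylor series at $s=0$. Then the evidence of $z$ equals $E^*$.*

Part (a) also shows that $L$ is the least depth at which $z^*$ can be represented. A shallower representation could compute $z^*$ in round $L$, making every ball dispensable.

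### 4.3 Recovering Evidence through Bag-Level Supervision

**Assumption II (sampling).** An environment $T$ is drawn from a fixed law. Given $T$, the $n\ge2$ instances are independent with a continuous density $P_T\ge c_0>0$. The label has log-odds $z^*(\mu_B)$. A single environment is allowed.

**Assumption III (bounded smooth class).** Fix $R$ and constants $C_1,C_2,\dots$. The class $\mathcal S_L$ consists of the smooth depth-$L$ EC-Transformers whose head counts and dimensions are at most $R$, and whose token maps have $C^m$ norm at most $C_m$ on the ball of radius $m$, for every $m$.

The class is nonparametric, and $R$ may greatly exceed the size of the target. Write $\mathcal R_n(\theta)-\mathcal R_n^*$ for the excess population cross-entropy of a model $\theta$ on bags of size $n$.

**Theorem 3 (polynomially many bags at depth $L$).** *Under Assumptions I–III, for every $\delta>0$ there is a finite $p$, independent of $n$, such that for all $n\ge2$ and $\theta\in\mathcal S_L$,*

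$$\mathcal R_n(\theta)-\mathcal R_n^*\le n^{-p}\quad\Longrightarrow\quad\|E_\theta-E^*\|_\infty\le\delta. \tag{5}$$

*If the target belongs to $\mathcal S_L$, empirical cross-entropy minimization attains this accuracy with probability at least $0.9$ from $n^{O(1)}$ bags.*

*If the support of the law of $P_T$, in the weak topology, contains some $\mathcal U$, then both the risk threshold and the number of bags can be chosen independently of $n$.*

Under the conclusion of (5), WE has the correct sign for every instance with $|E^*(x)|>\delta$, in every bag.

### 4.4 The Cost of One Spare Layer

**Theorem 4 (exponentially many bags at depth $L+1$).** *Let $z^*$ be any smooth EC-Transformer of depth $L$, and suppose Assumption II holds. Let $E'$ be any smooth function satisfying (3) with $E=E^*$. There are $c>0$ and a smooth EC-Transformer $z'$ of depth $L+1$ with evidence $E'$, both independent of $n$, such that*

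$$\mathbb P\big(z'(\mu_B)\ne z^*(\mu_B)\big)\le2e^{-cn}. \tag{6}$$

*Any estimator whose uniform evidence error is below $\frac12\|E'-E^*\|_\infty$ with probability at least $0.9$ under both models needs at least $0.4e^{cn}$ bags.*

After an idle layer is appended to $z^*$, both models lie in one class $\mathcal S_{L+1}$. If $E^*$ takes both signs, we may choose $E'=-CE^*$ with $C$ large. Every explanation then changes sign, while the predictions are identical outside an exponentially rare event.

**Implications for EC-MIL.** Under these assumptions, extra width does not endanger the identifiability of evidence, whereas one extra layer does. This supports using the shallowest context network that fits the data.

Locality of evidence is essential to this conclusion. If evidence could use context, one additional averaging head would allow the replacement

$$E\ \longrightarrow\ E+\frac{f-\langle f,\mu\rangle}{w_\mu}$$

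for any smooth $f$, without changing any prediction.

The weights, however, are not identified even at equal depth. Let $f_\mu^\perp$ be the residual of $f$ after projection onto $\operatorname{span}\{1,E\}$ in $L^2(\mu)$. It is determined by four averages, and adding a small multiple of it to $w_\mu$ leaves (1) unchanged. Our guarantees therefore concern the evidence and the signs of WE, and do not extend to its magnitudes.

## 5 CONCLUSION AND LIMITATIONS

Within the class of context streams, local evidence is identifiable exactly where the final pooling step is needed. For generic analytic Transformers, this places the boundary between polynomial and exponential sample complexity at a single layer.

The exponent in Theorem 3 comes from compactness. It depends on the target, the class, the environment law and $\delta$, and we give no numerical bound. The analysis assumes a correctly specified model and full-dimensional instance densities, and it does not address optimization. Assumption I excludes targets with ReLU blocks or mean-centering normalization, although the competitors in Theorem 2(a) may use both. The alternative streams in Theorem 1 need not depend continuously on their transcripts; the model in Theorem 4 is smooth.

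## A PROOFS

### A.1 Notation and Preliminaries

We prove both parts of Theorem 2 by one argument, over a ring $\mathbb A$ of scalars.

- In the **real case**, $\mathbb A=\mathbb R$. The *admissible* measures are the elements of $\mathcal U$, and *small* means sufficiently close to zero.
- In the **formal case**, $\mathbb A=\mathbb R[[t]]$. The admissible measures are the series $\mu_0+t\nu_1+t^2\nu_2+\cdots$, where each $\nu_i$ is continuous with integral zero. *Small* means divisible by $t$.

The formal case is used only for smooth Transformers. Their states are power series in $t$ whose coefficients are smooth functions of $x$. They are computed from (2) by Taylor-expanding each smooth map at the constant term of its argument. Points $x$ are always real. By polarization and the chain rule, the hypothesis of Theorem 2(b) says that $z=z^*$ at every formally admissible measure. In the real case, the "constant term" of a quantity means the quantity itself.

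Both rings are integral domains, and we use two facts.

**(F1)** A nonzero polynomial over $\mathbb A$ is nonzero at some small point, because there are infinitely many small scalars.

**(F2)** Let $f\ne0$ have analytic coefficients on $\mathbb R^p$, and let $g$ have a nondegenerate constant term $g^0$. Then $f(g(x))\ne0$ for almost every $x$. Indeed, if $f_i$ is the lowest nonzero coefficient of $f$, the corresponding coefficient of $f(g)$ is the nonzero analytic function $f_i\circ g^0$.

Give every stream a round $0$ containing only the probe $(0,1)$, which reads total mass. Let $\mathcal N_\ell(\mu)$ be the $\mathbb A$-module of continuous signed densities on which all probes used in rounds $0,\dots,\ell$ at input $\mu$ read zero. Induction on rounds gives:

**(P)** If $\nu\in\mathcal N_\ell(\mu)$ and $\mu+\nu$ is admissible, then $\mu$ and $\mu+\nu$ have the same readings through round $\ell$ and the same probes through round $\ell+1$. For $\ell=L$, they have the same weights.

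In the formal case, note that $e^{\xi\cdot k}$ with formal $\xi$ is a power series whose coefficients are smooth functions of $k$. Equal readings therefore give equal states.

Two operations preserve depth. We can run streams in parallel. We can also *multiply* a stream by a fixed regular function $\rho$, which means adding $(k,\rho\phi)$ alongside each probe $(k,\phi)$. The copy of the round-0 probe is placed in round 1.

**Genericity.** Condition (G1) is generic because $2d\le D$. For (G2), evaluate at a point where $\Lambda_{\ell+1}\circ M_\ell$ has invertible Jacobian. This gives a nonzero bilinear form in $K^1_{\ell+1,i}$ and $o_{\ell j}$. For (G3), choose a point where the derivative tensor of $W$ of order $|\beta|$ is nonzero. The required derivative there is a polynomial in $(o_{Lj})_j$, and setting all $o_{Lj}$ equal shows that it is nonzero. The exceptional matrices thus form a countable union of null sets.

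**Nondegeneracy of the target's states.** For a real probability measure, $y_\ell$ is obtained from $h_{\ell-1}$ by a map of the form identity plus a bounded analytic function. Such a map is onto by Brouwer's theorem, hence nondegenerate by Sard's theorem. Nondegenerate maps are closed under composition. So $g_\ell$, $y_\ell$ and the stacked query $q_\ell=(q_{\ell j})_j$ have nondegenerate constant terms at every admissible measure.

### A.2 Steering a Weighted Average

Let $E'$ satisfy (3). Choose nonzero smooth bumps $f_+,f_-\ge0$, compactly supported in the interiors of $\{E'>\max E\}$ and $\{E'<\min E\}$ respectively. For $\tau\in[\min E,\max E]$, put

$$\Gamma_0=\langle E'-\tau,\mu\rangle,\qquad\Gamma_\pm=\pm\langle f_\pm(E'-\tau),\mu\rangle,\qquad C=1+\max E'-\min E'.$$

Then $C-\Gamma_0\ge1$, and $\Gamma_\pm$ is at least a fixed positive multiple of $\langle f_\pm,\mu\rangle$. Whenever $\Gamma_\pm>0$, the positive function

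$$\omega_{\mu,\tau}=1+\frac{C-\Gamma_0}{\Gamma_+}f_++\frac C{\Gamma_-}f_-\qquad\text{satisfies}\qquad\frac{\langle\omega_{\mu,\tau}E',\mu\rangle}{\langle\omega_{\mu,\tau},\mu\rangle}=\tau. \tag{A1}$$

Indeed, $\langle\omega_{\mu,\tau}(E'-\tau),\mu\rangle=\Gamma_0+(C-\Gamma_0)-C=0$. Both $\omega_{\mu,\tau}$ and its integral are determined by $\tau$ and the five averages of $E'$, $f_\pm$ and $f_\pm E'$.

**Proof of Theorem 4.** Run the $L$ layers of $z^*$, keeping a copy of $x$ in the state. Add a layer with two heads. The first has query $1$, scalar key $\psi_{\rm out}(h_L)$ and value $E^*$, so it outputs $\tau=z^*(\mu)$. The second has key $0$ and outputs the five averages. Use the weights (A1).

By Hoeffding's inequality conditional on $T$, both bounds $\langle f_\pm,\mu_B\rangle\ge\frac12c_0\int f_\pm$ hold with probability at least $1-2e^{-cn}$. On this event, $\Gamma_\pm\ge c_1$ for a fixed $c_1\in(0,1]$. To make the weights smooth and positive everywhere, pass $\Gamma_\pm$ and $C-\Gamma_0$ through a smooth positive function that is the identity on $[c_1,\infty)$. This proves (6).

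The laws of $N$ labeled bags under the two models are within total variation $2Ne^{-cn}$. The stated estimator distinguishes them with advantage $0.8$, so $N\ge0.4e^{cn}$. ∎

### A.3 Eliminating the Last Round

Fix a depth-$L$ representation $(w,E)$ of $z$. Consider the following property of a ball $A$ and a depth-$L$ stream that includes the representation's own probes:

$$\langle w_\mu(E-z(\mu)),\nu\rangle=0\quad\text{for all admissible }\mu\text{ and all }\nu\in\mathcal N_L(\mu)\text{ vanishing outside }A. \tag{A2}$$

In the real case, $A$ is dispensable if and only if some such stream satisfies (A2). To see this, note that (P) gives, for $\nu\in\mathcal N_L(\mu)$ and admissible $\mu+s\nu$,

$$z(\mu+s\nu)-z(\mu)=\frac{s\,\langle w_\mu(E-z(\mu)),\nu\rangle}{\langle w_\mu,\mu+s\nu\rangle}. \tag{A3}$$

Dispensability yields (A2) by running the two streams in parallel and taking $s$ small. For the converse, take $s=1$ and let $\nu$ be the difference of two measures that have the same transcript and agree outside $A$.

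**Lemma 1 (round elimination).** *In either case, suppose that two depth-$L$ representations $(w,E)$ and $(w',E')$ agree at all admissible measures, and that $E(x_0)\ne E'(x_0)$ at an interior point. Then (A2) holds for some ball $A\ni x_0$ and some stream of depth $L$.*

*Proof.* Run the two streams in parallel, fix $\mu$, and let $\mathcal N$ be the resulting module $\mathcal N_L(\mu)$. Write $z=z(\mu)$ and normalize $\langle w,\mu\rangle=\langle w',\mu\rangle=1$. On $\mathcal N$, define the linear forms

$$I(\nu)=\langle w(E-z),\nu\rangle,\qquad J(\nu)=\langle w,\nu\rangle,$$

and define $I',J'$ in the same way from $(w',E')$. By (A3), $sI(1+sJ')=sI'(1+sJ)$ for all small $s$. By (F1), $I=I'$ and $I\cdot(J-J')=0$ on $\mathcal N$.

If a product of two linear forms vanishes identically, one of them is zero. Otherwise, choose a vector on which each is nonzero and evaluate at their sum. Hence either $I=0$ on $\mathcal N$, or

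$$w-w'\quad\text{and}\quad wE-w'E'\quad\text{both annihilate }\mathcal N. \tag{A4}$$

Choose a smooth cutoff $\chi$, supported in $\{E\ne E'\}$ and equal to $1$ on a ball $A\ni x_0$. Multiply the parallel stream by each of the four functions

$$\rho=\frac{\chi\,E^i(E')^j}{E-E'},\qquad i,j\in\{0,1\}.$$

These do not depend on $\mu$. Let $\nu$ vanish outside $A$ and have zero readings in the enlarged stream. Then $\nu$ and each $\rho\nu$ belong to $\mathcal N$. If $I=0$ on $\mathcal N$, we are done. Otherwise, the identity $w(E-E')=(wE-w'E')-E'(w-w')$ gives

$$I(\nu)=\Big\langle wE-w'E',\ \frac{\chi(E-z)}{E-E'}\,\nu\Big\rangle-\Big\langle w-w',\ \frac{\chi(E-z)E'}{E-E'}\,\nu\Big\rangle.$$

Both densities on the right are $\mathbb A$-linear combinations of the $\rho\nu$. Both terms therefore vanish by (A4). ∎

**Proof of Theorem 1.** Lemma 1 gives $1\Rightarrow2$, and $3\Rightarrow1$ is immediate.

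For $2\Rightarrow3$, take a stream satisfying (A2). Choose $\chi\in C_c^\infty(A)$ with $0\le\chi\le1$ and $\chi=1$ on a ball $A_0\ni x_0$. Multiply the stream by $\chi$. Given $E'$, also read the five averages of Appendix A.2 in round 1.

Let $\mathcal F\subset\mathcal U$ be the set of measures sharing one transcript. They share the same weights $w$. For $\mu,\mu'\in\mathcal F$, the density $\chi(\mu'-\mu)$ is eligible in (A2) at every point of $\mathcal F$. Consequently,

$$\langle\chi w(E-\tau),\mu'-\mu\rangle=0\qquad\text{for every }\tau\in z(\mathcal F).$$

If $z(\mathcal F)=\{\tau\}$, use the weights $w'=\omega_{\mu,\tau}$.

Otherwise, two different values of $\tau$ show that $m_0=\langle\chi w,\mu\rangle>0$ and $m_1=\langle\chi wE,\mu\rangle$ are constant on $\mathcal F$. Set

$$w'=(1-\chi)w+m_0\frac{\omega}{\langle\omega,\mu\rangle},\qquad\omega=\omega_{\mu,\,m_1/m_0}.$$

Since $(1-\chi)E'=(1-\chi)E$, equation (A1) shows that $(w',E')$ has the same numerator and denominator in (1) as $(w,E)$. In both cases, $w'$ is positive, regular and determined by the transcript. ∎

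### A.4 Perturbations That Probes Cannot See

A linear differential operator $\mathcal D=\sum_{|\gamma|\le m}c_\gamma(x)\partial^\gamma$ of order $m$ has *symbol* $\sigma(x,\eta)=\sum_{|\gamma|=m}c_\gamma(x)\eta^\gamma$. It *kills* a probe on an open set $U$ if the probe is smooth there and $\mathcal D[\phi f(k)]=0$ for every smooth $f$. Integration by parts then shows that the probe reads zero on $\mathcal D^*\chi$ for every $\chi\in C_c^\infty(U)$, where $\mathcal D^*$ is the adjoint.

**Lemma 2.** *For any finite set of probes and any ball $A$, some operator with smooth coefficients kills all the probes on a nonempty open set $U\subset A$ and has nonzero symbol at every point of $U$.*

*Proof.* Restrict to a smaller ball on which all $n_0$ probes are smooth, and seek an operator of order at most $r=n_0D$. By the chain rule,

$$\mathcal D[\phi f(k)]=\sum_{\beta\in\mathbb N^{D-1},\ |\beta|\le r}b_\beta\,(\partial^\beta f)(k),$$

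where each $b_\beta$ is a linear combination of the $c_\gamma$ with smooth coefficients. Requiring all $b_\beta$ to vanish, for all probes, imposes $n_0\binom{r+D-1}{D-1}$ equations on

$$\binom{r+D}{D}=(n_0+1)\binom{r+D-1}{D-1}$$

unknown functions. An underdetermined homogeneous system over a commutative ring has a nonzero solution: take a largest nonzero minor, adjoin one column, and use the signed maximal minors of the resulting matrix. Finally, restrict to an open set on which a nonzero coefficient of highest order never vanishes. ∎

### A.5 Controlling One Layer of the Target

Fix a stream that includes the target's probes. Let $\kappa_{\ell j}$ be the first coordinate of $k_{\ell j}$. Call an admissible $\mu$ *$\ell$-free* if some operator kills all probes of rounds $0,\dots,\ell-1$ on an open set containing a point $u$ with

$$\sigma\big(u,\nabla\kappa_{\ell j}(u)\big)\ne0\qquad\text{for }j=1,\dots,H. \tag{A5}$$

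The next lemma shows that layer $\ell$ can then be adjusted at two points, without any change in the earlier readings.

**Lemma 3.** *Let $\mu$ be $\ell$-free and let $m\ge1$. For almost every $(x,x')\in\mathcal X^2$, there are a nonzero $\Delta\in\mathbb A$ and a linear map $(\zeta,\zeta')\mapsto\nu$ from $(\mathbb A^d)^H\times(\mathbb A^d)^H$ to $\mathcal N_{\ell-1}(\mu)$ with the following property. For small $(\zeta,\zeta')$, the function $y_\ell$ computed at $\mu+\nu$ has the same derivatives of orders $0,\dots,m$ at $x$ as*

$$y_\ell+\sum_{j=1}^Ho_{\ell j}\pi_j,\qquad\pi_j=\Delta\,\zeta_j\cdot\big(q_{\ell j}-q_{\ell j}(x)\big). \tag{A6}$$

*The same holds at $x'$ with $\zeta'$ in place of $\zeta$.*

*Proof.* Drop the index $\ell$, and let $\mathcal D$, of order $r$, witness freeness. List each head twice, so that $j$ runs from $1$ to $2H$. Define

$$\mathcal B_j=\{k_j^\beta,\ k_j^\beta v_{j,1},\dots,k_j^\beta v_{j,d}:|\beta|\le m\},\qquad f_{j,b}=e^{\xi_j\cdot k_j}\,b\quad(b\in\mathcal B_j).$$

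By (G1) and the nondegeneracy of $g_\ell$, the constant terms of the functions in each $\mathcal B_j$ are linearly independent analytic functions. Let $b_0$ be the common size of these sets.

*Step 1: a nonzero determinant.* Choose $2Hb_0$ points $u_i$ near $u$, so that (A5) holds at each. Choose them generically, so that for every $j$:

- $\det[b(u_i)]_{i\in S,\,b\in\mathcal B_j}\ne0$ for each index set $S$ of size $b_0$;
- the sums $\sum_{i\in S}\kappa_j(u_i)$ have distinct constant terms for distinct $S$.

Each requirement excludes only the zeros of a nonzero analytic function. We claim that

$$\Theta(\xi_1,\dots,\xi_{2H})=\det\big[(\mathcal Df_{j,b})(u_i)\big]$$

is not identically zero. Take $\xi_j=(\lambda_j,0,\dots,0)$. Then

$$\mathcal Df_{j,b}=e^{\lambda_j\kappa_j}\big(\lambda_j^r\,\sigma(\cdot,\nabla\kappa_j)\,b+\text{lower powers of }\lambda_j\big).$$

Laplace expansion along the blocks gives

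$$\Theta=\sum_{(S_1,\dots,S_{2H})}\pm\prod_j\exp\Big(\lambda_j\sum_{i\in S_j}\kappa_j(u_i)\Big)P_{j,S_j}(\lambda_j).$$

The sum runs over ordered partitions of the points into sets of size $b_0$. Each $P_{j,S}$ is a polynomial with leading coefficient

$$\prod_{i\in S}\sigma\big(u_i,\nabla\kappa_j(u_i)\big)\cdot\det[b(u_i)]_{i\in S,\,b\in\mathcal B_j}\ne0.$$

Different partitions give different frequency vectors, and exponentials with different frequencies are linearly independent over polynomials. Hence $\Theta\not\equiv0$. In the formal case, factor out the exponential of each constant term, which leaves a unit of $\mathbb R[\lambda][[t]]$, and apply this argument to each power of $t$.

*Step 2: prescribing derivatives.* By (F2), $\Theta(q(x),q(x'))\ne0$ for almost every $(x,x')$. Fix such a pair and set $(\xi_j)_j=(q(x),q(x'))$. Let $\chi_i$ be smooth bumps sufficiently close to point masses at the $u_i$. Then

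$$\Delta=\det\big[\langle f_{j,b},\mathcal D^*\chi_i\rangle\big]\ne0.$$

By Cramer's rule, linear combinations $\nu$ of the densities $\mathcal D^*\chi_i\in\mathcal N_{\ell-1}(\mu)$ can make $(\langle f_{j,b},\nu\rangle)_{j,b}$ equal to $\Delta$ times any prescribed vector, with $\nu$ linear in that vector.

These numbers are exactly the changes in the derivatives of orders at most $m$, at $\xi_j$, of the numerator and denominator of $a_j$ in (2). Prescribe no change in the denominator $Z_j(\xi)$ or in numerator coordinates $2,\dots,d$. For the first numerator coordinate, prescribe the derivatives of $\Delta\,\zeta_j\cdot(\xi-\xi_j)\,Z_j(\xi)$, where $\zeta_{H+j}=\zeta'_j$. To order $m$ at $\xi_j$, only the first coordinate of $a_j$ changes, and it changes by $\Delta\,\zeta_j\cdot(\xi-\xi_j)$. The state $h_{\ell-1}$ is unchanged by (P), so (4) gives (A6). ∎

### A.6 Proof of Theorem 2

We show that (A2) fails for the target, for every ball $A$ and every depth-$L$ stream that includes the target's probes. In the real case, this proves (a) by Appendix A.3. In the formal case, it proves (b) by Lemma 1. Equality of evidence extends to the boundary by continuity.

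*Step 1: an $L$-free measure exists.* Every admissible measure is $1$-free. Round $0$ involves only constants, and a generic directional derivative satisfies (A5).

Suppose $\mu$ is $\ell$-free with $\ell<L$. By Lemma 2, choose an operator with symbol $\sigma$ that kills the probes of rounds $0,\dots,\ell$ on some $U$. Apply Lemma 3 with $m=1$. By (F2) and (G2), we can choose its pair so that $x\in U$, the Jacobian $dq_\ell(x)$ has nonzero determinant, and all the scalars

$$\gamma_{ij}=\partial_{o_{\ell j}}\big(K^1_{\ell+1,i}\,\Lambda_{\ell+1}\circ M_\ell\big)(y_\ell(x))$$

are nonzero. By (A6), the perturbation leaves $y_\ell(x)$ fixed and changes $\nabla\kappa_{\ell+1,i}(x)$ by

$$\Delta\;dq_\ell(x)^{\mathsf T}(\gamma_{i1}\zeta_1,\dots,\gamma_{iH}\zeta_H).$$

For each $i$, this is a linear function of $\zeta$ with nonzero determinant. Therefore $\prod_i\sigma(x,\nabla\kappa_{\ell+1,i}(x))$ becomes a nonzero polynomial in $\zeta$. By (F1), it is nonzero at some small $\zeta$. By (P), the probes through round $\ell$ have not changed. The perturbed measure is thus $(\ell+1)$-free.

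*Step 2: a consequence of (A2).* Let $\mu$ be $L$-free and suppose that (A2) holds. By Lemma 2, choose $\mathcal D$, of order $m$ and symbol $\sigma$, that kills all probes of rounds $0,\dots,L$ on some $U\subset A$. Since it kills constants, $m\ge1$. Write $\partial_o^\beta$ for the derivative in (G3).

Apply Lemma 3 with this $m$. Choose $x,x'\in U$ with $E^*(x)\ne E^*(x')$, such that at both points $\det dq_L\ne0$ and $\partial_o^\beta W(y_L)\ne0$ for all $|\beta|=m$. The first requirement holds on a nonempty open set of pairs, and the others hold almost everywhere.

Each small perturbation $\tilde\mu$ from Lemma 3 uses the same probes as $\mu$ in all $L$ rounds. Testing (A2) at $\tilde\mu$ against every $\mathcal D^*\chi$ gives

$$\mathcal D[wE^*]=z^*(\tilde\mu)\,\mathcal D[w]\quad\text{on }U,\qquad w=w_{\tilde\mu}.$$

Eliminating the scalar $z^*(\tilde\mu)$, we obtain

$$\mathcal D[wE^*](x)\,\mathcal D[w](x')-\mathcal D[w](x)\,\mathcal D[wE^*](x')=0. \tag{A7}$$

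*Step 3: a contradiction.* Let $F$ be $1$ or $E^*$. The functions $\pi_j$ vanish at $x$, so (A6) and Taylor expansion of $W$ give

$$\mathcal D[wF](x)=\sum_{|\beta|\le m}\frac1{\beta!}\,\mathcal D\big[\pi^\beta F\,\partial_o^\beta W(y_L)\big](x).$$

This is a polynomial in $\zeta$ of degree at most $m$. In its degree-$m$ part, every derivative must fall on $\pi^\beta$. That part is therefore $F(x)P(\zeta)$, where

$$P(\zeta)=\sum_{|\beta|=m}\partial_o^\beta W(y_L(x))\,\frac{\mathcal D[\pi^\beta](x)}{\beta!}.$$

The summands have different multidegrees in $(\zeta_1,\dots,\zeta_H)$, and their first factors are nonzero. Their second factors are not all zero, because

$$\sum_{|\beta|=m}\frac{\mathcal D[\pi^\beta](x)}{\beta!}=\frac{\mathcal D[(\sum_j\pi_j)^m](x)}{m!}=\sigma\big(x,\Delta\,dq_L(x)^{\mathsf T}\zeta\big)\not\equiv0.$$

Hence $P\ne0$. The same argument at $x'$ gives a nonzero polynomial $P'(\zeta')$. The part of bidegree $(m,m)$ on the left of (A7) is

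$$\big(E^*(x)-E^*(x')\big)P(\zeta)P'(\zeta')\ne0.$$

By (F1), equation (A7) fails at some small $(\zeta,\zeta')$. This contradiction completes the proof. ∎

### A.7 Proof of Theorem 3

*Step 1: compactness.* By Arzelà–Ascoli, $\mathcal S_L$ is compact under locally uniform convergence of the token maps and all their derivatives. Its states and logits are uniformly bounded.

Formulas (1) and (2) also define $F_\theta=z_\theta-z^*$ on positive measures of mass between $\frac12$ and $1$, with denominators bounded away from zero. The $r$-th derivative of $F_\theta$ in the measure has kernel

$$F_\theta^{(r)}(\mu;x_1,\dots,x_r)=\partial_{s_1}\cdots\partial_{s_r}F_\theta\Big(\mu+\sum_js_j\delta_{x_j}\Big)\Big|_{s=0}.$$

By the chain rule, this is a finite expression built from derivatives of token maps, exponentials, those denominators, and integrals against $\mu$. It is therefore jointly continuous in $\theta$, the points $x_j$, and $\mu$ in the weak topology. By compactness, it is bounded and uniformly continuous.

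Suppose (5) fails for every $p$. Then there are $\theta_i$ and $n_i\ge2$ with excess risk at most $n_i^{-i}$ and evidence error above $\delta$. Along a subsequence, $\theta_i\to\theta$ with $E_\theta\ne E^*$. The logistic loss is strongly convex on bounded intervals, so, as in EC-MIL's equation (A18),

$$\mathbb E\,F_{\theta_i}(\mu_B)^2\le C\,n_i^{-i}. \tag{A8}$$

If some value $n$ occurs infinitely often, then $F_\theta$ vanishes on almost every bag of size $n$, and by continuity on every such bag. The bag $(x,\dots,x)$ gives $E_\theta(x)=E^*(x)$, a contradiction. Hence $n_i\to\infty$.

*Step 2: all derivatives vanish.* Put $e_i(T)=\mathbb E[\,|F_{\theta_i}(\mu_B)|\mid T]$. By (A8), $\sum_in_i^{i/4}\,\mathbb Ee_i(T)<\infty$. So some environment satisfies $e_i(T)=O(n_i^{-i/4})$. Fix it and set $\mu_0=P_T$.

Fix $r\ge0$ and a continuous $\nu$ of integral zero. For $n=n_i\ge2r$, let $\tilde\mu=\frac1n\sum_{j=r+1}^n\delta_{X_j}$ with independent $X_j\sim\mu_0$. Define

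$$I_i=n^r\int\mathbb E\,F_{\theta_i}\Big(\tilde\mu+\frac1n\sum_{j\le r}\delta_{x_j}\Big)\,d\nu^{\otimes r}(x).$$

Since $\mu_0\ge c_0$, we have $|I_i|\le(n\|\nu\|_\infty/c_0)^r\,e_i(T)\to0$.

Because $\nu$ has integral zero, any term that omits one of the $x_j$ integrates to zero. We may therefore replace the integrand by its $r$-fold difference in the added atoms. The fundamental theorem of calculus gives

$$I_i=\int\!\!\int_{[0,1]^r}\mathbb E\,F_{\theta_i}^{(r)}\Big(\tilde\mu+\frac1n\sum_{j\le r}s_j\delta_{x_j};\,x\Big)\,ds\,d\nu^{\otimes r}(x).$$

By the law of large numbers and uniform continuity, this converges to $\frac{d^r}{ds^r}F_\theta(\mu_0+s\nu)\big|_{s=0}$. All these derivatives are therefore zero. Theorem 2(b) gives $E_\theta=E^*$, a contradiction. This proves (5).

*Step 3: varying environments.* Suppose the support of the law of $P_T$ contains $\mathcal U$, and repeat Step 1 with excess risks at most $1/i$. Bounded $n_i$ are excluded as before. If $n_i\to\infty$, the law of large numbers gives $\mathbb E\,F_\theta(P_T)^2=0$. By continuity, $F_\theta$ vanishes on the support, hence on $\mathcal U$. This contradicts Theorem 2(a). So a threshold independent of $n$ suffices.

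*Step 4: the number of bags.* All token maps are evaluated on one fixed ball and are uniformly Lipschitz there. Softmax is Lipschitz from $\ell_\infty$ to $\ell_1$ with a constant independent of $n$. By induction on layers, changing every token map by at most $\varepsilon$ changes every logit by $O(\varepsilon)$, uniformly over bags.

Bounded Lipschitz maps on a ball of dimension at most $R$ have $\varepsilon$-nets of size $\exp(O(\varepsilon^{-R}))$. Hoeffding's inequality and a union bound then show that, when the target is in $\mathcal S_L$, an empirical risk minimizer on $O(\varepsilon^{-R-2})$ bags has excess risk at most $\varepsilon$ with probability at least $0.9$. Take $\varepsilon=n^{-p}$, or the constant threshold from Step 3. ∎
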